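\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{case}{Case}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Abelian and Mercerian theorems]{Abelian and Mercerian theorems for the cumulants of the Esscher transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a distribution have density $e^{-g}$ in its upper tail, with $g''>0$ and $g'\to\infty$, and let $\psi$ be the inverse of $g'$. For every $n\ge2$ and $g$ of class $C^n$, we give a condition under which the $n$th cumulant of the Esscher transform is equivalent to $\psi^{(n-1)}$ for large values of the parameter. No regular variation is required. The condition is also necessary when $n=2$ or $3$, and when $n\ge4$ and $\psi^{(n-1)}$ is ultimately monotone. The sufficiency part allows a small perturbation of $g$, and at order three it contains the Abelian theorem of Biret, Broniatowski and Cao.
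\end{abstract}
\maketitle

\section{Introduction}

Consider a real random variable $X$ whose law $P_X$ has a density $\exp(-g+q)$ near $+\infty$, where $g'$ increases to infinity and $q$ is small. For $t>0$ the Laplace transform and the Esscher transform
\[
\Phi(t):=\E e^{tX},\qquad \pi_t(dx):=\frac{e^{tx}}{\Phi(t)}P_X(dx)
\]
are well defined. The cumulants of $\pi_t$ are
\[
\kappa_j(t):=\frac{d^j}{dt^j}\log\Phi(t),\qquad j\ge1 .
\]
We write $m=\kappa_1$, $s^2=\kappa_2$, and $\mu_j$ for the centered moments of $\pi_t$. Thus $\mu_3=\kappa_3$, while $\mu_j$ and $\kappa_j$ are different quantities for $j\geq4$.

Laplace's method compares $\log\Phi$ with the convex conjugate of $g$, whose derivative is the inverse $\psi$ of $g'$. We ask when this comparison can be differentiated $n$ times, that is, when
\begin{equation}
\kappa_n(t)\sim\psi^{(n-1)}(t),\qquad t\to\infty. \tag{$A_n$}
\end{equation}

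Relations $(A_1)$ and $(A_2)$ follow from the Gaussian limit theorem of Balkema, Kl\"uppelberg and Resnick \cite{BKR}, which assumes that $1/\sqrt{g''}$ is self-neglecting. For $n\ge3$ a Gaussian limit only gives $\kappa_n=o(s^n)$. Biret, Broniatowski and Cao \cite{BBC} proved $(A_3)$, with equivalents for all the $\mu_j$, when $g$ is four times differentiable and $g'$ lies in one of two smooth classes of regularly or rapidly varying functions. Such estimates enter Edgeworth expansions and conditional limit theorems under extreme deviations \cite{BBC2}.

This paper proves $(A_n)$ for every $n$, under a condition which involves only $n$ derivatives of $g$ and for $q$ small enough. It also proves converse, or Mercerian, statements. For $q=0$ the condition is necessary when $n=2$ or $3$, and when $n\ge4$ and $\psi^{(n-1)}$ is ultimately monotone. In particular, for $q=0$ and $g$ of class $C^3$ with $g''>0$, we obtain the exact range of validity of the main theorem of \cite{BBC}.

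\section{Notation and hypotheses}

Limits are taken as $t\to\infty$ unless otherwise stated. The relation $f_1\sim f_2$ includes the requirement that $f_2(t)\ne0$ for large $t$. The letters $c,C$ denote positive constants which may change from line to line. The standard normal density is $\varphi$, its moments are $M_j$, and $H_k=(-1)^k\varphi^{(k)}/\varphi$ are the Hermite polynomials. A star denotes convex conjugation.

Throughout the paper, the restriction of $P_X$ to some half-line $[a,\infty)$ has density
\begin{equation}\label{p}
p(x)=\exp(-g(x)+q(x)),
\end{equation}
where $g$ is of class $C^2$, $g''>0$, $h:=g'\to\infty$, and $q$ is bounded, measurable and tends to $0$. Nothing is assumed on $(-\infty,a)$. We increase $a$ whenever convenient, and suppose that $t_*:=h(a)\ge1$.

Continue $g$ to the left of $a$ by its Taylor polynomial of degree two at $a$. Then $h$ is a bijection of $\R$. Put
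\[
\psi:=h^{-1},\quad G:=g^*,\quad \sigma:=\sqrt{\psi'},\quad
\tau(t):=\int_{t_*}^t\sigma(v)\,dv,\quad t[u]:=t+\frac{u}{\sigma(t)},
\]
so that $G'=\psi$. Borrowing a term from \cite{BKR}, we call a function $f$ \emph{flat} if $t\sigma(t)\to\infty$ and
\[
f(t[u])\sim f(t)\quad\text{locally uniformly in }u\in\R .
\]
When $g$ is of class $C^n$, define
\[
\lambda_j:=\frac{\psi^{(j-1)}}{\sigma^j}\quad(2\le j\le n),\qquad
\varepsilon_n:=\max_{3\le j<n}|\lambda_j|^{1/(j-2)},
\]
with $\varepsilon_3:=0$. Our conditions are the following.

\begin{case}\textbf{Order two.}
Condition $(C_2)$ holds if $\psi'$ is flat.
\end{case}

This says that $1/\sigma$ is self-neglecting. By the duality in \cite{BKR}, it is the hypothesis of that paper on $g$. It implies $\tau\to\infty$ and
\begin{equation}\label{loc}
\tau(t[u])-\tau(t)\to u,\qquad \frac{\psi(t[u])-\psi(t)}{\sigma(t)}\to u,
\end{equation}
locally uniformly in $u$.

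\begin{case}\textbf{Order $n\ge3$.}
Condition $(C_n)$ holds if $g$ is of class $C^n$, $\lambda_n\to0$, $\psi^{(n-1)}$ is flat, and
\begin{equation}\label{N}
\varepsilon_n^n=o(\lambda_n).
\end{equation}
\end{case}

For $n=3$, (\ref{N}) is void. For every $n\geq3$, $(C_n)$ implies $\lambda_3\to0$. This in turn implies $(C_2)$, because $(1/\sigma)'=-\lambda_3/2$.

\begin{example}\label{exRV}\textbf{Regular variation.}
Let $n\ge3$ and let $g$ be of class $C^n$, with $|\psi^{(n-1)}|$ regularly varying. If $n\ge4$, assume also that $t^n|\psi^{(n-1)}(t)|\to\infty$. Then $(C_n)$ holds.

Indeed, by Karamata's theorem \cite{BGT}, for $j=n-2,\dots,1$ the function $|\psi^{(j)}|$ varies regularly and $t\psi^{(j+1)}/\psi^{(j)}$ is bounded. Since $\psi\to\infty$, the index of $\psi'$ is at least $-1$. Hence $t\sigma\to\infty$, and regularly varying functions are flat. Finally $\lambda_j=O((t\sigma)^{2-j})$ for $j\le n$, while $\lambda_n=t^n\psi^{(n-1)}(t)\,(t\sigma)^{-n}$.
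\end{example}

\begin{example}\label{exP}\textbf{A Poisson-like tail.}
Let $h(x)=\log x$, which belongs to neither class of \cite{BBC}. Then $\psi(t)=e^t$ and $\lambda_j=e^{-(j-2)t/2}$, so $(C_n)$ holds for all $n$.
\end{example}

\section{An Abelian theorem and its converse}

\begin{theorem}\label{T1}
Let $n\ge3$. Assume $(C_n)$ and $q(\psi(t))=o(\lambda_n(t))$. Then
\begin{align*}
\kappa_j(t)&\sim\psi^{(j-1)}(t) &&\text{for }1\le j\le n,\\
\kappa_j(t)&=o\big(\lambda_n(t)\sigma^j(t)\big) &&\text{for }j>n.
\end{align*}
Under these hypotheses with $n=3$ one also has, for all $j\geq 3$,
\[
\mu_j(t)\sim
\begin{cases}
M_j\,s^j(t)&\text{for even }j,\\[2pt]
\binom j3M_{j-3}\,\mu_3(t)s^{j-3}(t)&\text{for odd }j.
\end{cases}
\]
\end{theorem}

\begin{remark}
The case $n=3$ contains Theorem 1 of \cite{BBC}. In both classes considered there $|\psi''|$ varies regularly, so Example \ref{exRV} gives $(C_3)$. In the notation of that paper, the indices of $|\lambda_3|$ and $|q\circ\psi|$ are $(\theta+\frac32-\frac32\beta)/\beta$ and $\eta/\beta$ in the first class, and $-\frac12$ and $\eta$ in the second. The assumptions made there on $\eta$ thus give $q\circ\psi=o(\lambda_3)$. The constants agree, since $M_{j+3}-3jM_{j-1}=6\binom j3M_{j-3}$. The symbol $\mu_j$ is introduced in \cite{BBC} as a derivative of $\log\Phi$, but the quantity estimated is the centered moment. No equivalent for $\kappa_j$ with $j\ge4$ is obtained there.
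\end{remark}

The converse reads as follows.

\begin{theorem}\label{T2}
Let $n\ge2$ and let $g$ be of class $C^n$. If $n\ge3$, assume that $q=0$.
\begin{enumerate}
\item[(a)] For $n=2$ and $n=3$, $(A_n)$ holds if and only if $(C_n)$ holds.
\item[(b)] For $n\ge4$ the same equivalence is true, provided that $\psi^{(n-1)}$ is ultimately monotone or that (\ref{N}) holds.
\end{enumerate}
\end{theorem}

When all orders are considered together, the proviso in (b) disappears and the criterion becomes pointwise.

\begin{corollary}\label{Cor}
Let $g$ be of class $C^\infty$ and $q=0$. Then $(A_n)$ holds for every $n$ if and only if each $\lambda_j$ is ultimately nonzero and
\[
\lambda_{j+1}=o(\lambda_j)\quad(j\ge2),\qquad
|\lambda_i|^{j/(i-2)}=o(\lambda_j)\quad(3\le i<j).
\]
\end{corollary}

\begin{remark}
The implication $(C_2)\Rightarrow(A_2)$ is due to \cite{BKR}. The Tauberian theorems of \cite{FY,BKS} recover a density or a tail from $\Phi$ up to asymptotic equivalence. This determines $g$ up to $o(1)$ and does not control $g''$ or higher derivatives pointwise. Laplace expansions of arbitrary order are available for smooth exponents with a large parameter; see \cite{K,KK} for recent results. Theorem \ref{T1} uses no derivative beyond those which appear in its conclusion. We know of no earlier form of the necessity statements in Theorem \ref{T2}.
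\end{remark}

For $n\ge3$ both theorems come from an expansion which remains valid in cases where $(A_n)$ fails. Put
\[
f_t(u):=\frac{\psi^{(n-1)}(t[u])}{\sigma^n(t)},\qquad
S_t(u):=\sum_{j=2}^{n-1}\lambda_j(t)\frac{u^{j-2}}{(j-2)!},\qquad
\Delta_n(t):=\frac12(\log S_t)^{(n)}(0).
\]
Then $\Delta_n$ is a polynomial in $\lambda_3,\dots,\lambda_{n-1}$, homogeneous of degree $n$ when $\lambda_j$ has weight $j-2$. In particular $\Delta_n=O(\varepsilon_n^n)$. For instance $\Delta_3=0$ and $\Delta_4=-3\lambda_3^4$.

\begin{theorem}\label{T3}
Let $n\ge3$ and let $g$ be of class $C^n$. Let $w$ be a positive function such that
\begin{equation}\label{w}
w\to0,\qquad w(t')\le w(t)e^{|\tau(t')-\tau(t)|}\quad(t,t'\ge t_*).
\end{equation}
Assume that $|\lambda_n|+\varepsilon_n^n\le w$ and $q\circ\psi=O(w)$, and put $R:=(\log(1/w(t)))^{2/3}$. Then for each $k\ge n$
\begin{equation}\label{exp}
\frac{\kappa_k}{\sigma^k}=\int_{-R}^{R}\big\{f_t(u)H_{k-n}(u)+q(\psi+\sigma u)H_k(u)\big\}\varphi(u)\,du+\mathbf 1_{\{k=n\}}\Delta_n+o(w).
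\end{equation}
On $[-R,R]$, both $|f_t(u)|$ and $|q(\psi+\sigma u)|$ are at most $Cwe^{2|u|}$. In the second bound $C$ may be replaced by $o(1)$ if $q\circ\psi=o(w)$.
\end{theorem}

Here and below the argument $t$ is often omitted. In the next three remarks $w$ is the envelope of $|\lambda_n|+\varepsilon_n^n$ given by Lemma \ref{Lenv}.

\begin{remark}
The hypothesis $q\circ\psi=o(\lambda_n)$ of Theorem \ref{T1} cannot be weakened to $O(\lambda_n)$, for any $g$ satisfying $(C_n)$. Take $q\circ\psi=\lambda_n\cos\tau$, adding a constant to $g$ for normalization. Then (\ref{loc}) and (\ref{exp}) give
\[
\kappa_n/\psi^{(n-1)}=1+e^{-1/2}\cos(\tau+n\pi/2)+o(1).
\]
\end{remark}

\begin{remark}
Let $q=0$ and $h(x)=x^{1/\nu}$, so that $\psi(t)=t^\nu$. If $\nu>0$ is not an integer, every $(A_n)$ holds by Example \ref{exRV}. If $\nu\ge2$ is an integer and $n\ge\nu+2$, then $f_t=0$ and $S_t(u)=(1+u/(t\sigma))^{\nu-1}$. Hence
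\[
\kappa_n(t)\sim\tfrac12(\nu-1)(-1)^{n-1}(n-1)!\,t^{-n}.
\]
\end{remark}

\begin{remark}
The proviso in Theorem \ref{T2}(b) cannot be omitted. Let $n=4$, $q=0$, $\zeta=\frac23t^{3/2}$ and $b(\zeta)=1+3d(\zeta)^2$, where $d$ is the distance to the set $\{i\log i:i\ge1\}$. Choose $\psi$ with $\psi'''(t)=t^{-4}b(\zeta)$ and $\psi''\to1$. Then $d\tau/d\zeta\to1$, $\lambda_3^4\sim t^{-6}$ and $\lambda_4\sim t^{-6}b(\zeta)$, so (\ref{N}) fails. Since $b(\zeta')\le Cb(\zeta)(1+|\zeta'-\zeta|)^2$, we have $w=O(\lambda_4)$, and (\ref{exp}) gives
\[
\kappa_4/\sigma^4=t^{-6}\big\{(b*\varphi)(\zeta)-3+o(b(\zeta))\big\}.
\]
Now $b*\varphi=b+3+o(1)$ along sequences on which $d$ is bounded, and $b*\varphi\sim b\to\infty$ along those on which $d\to\infty$. Hence $(A_4)$ holds.
\end{remark}

Lemmas \ref{Lred} to \ref{Ldesc} settle order two and reduce $(A_n)$ to lower orders. Lemmas \ref{Lwin} and \ref{Lmod} lead to Theorem \ref{T3}. Lemmas \ref{Lenv} to \ref{Llow} serve to deduce the other results from it.

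\section{Appendix: Proofs}

Let $\tilde\Phi(t):=\int_\R e^{tx-g(x)}dx$. Let $\tilde\pi_t$ be the law with log-concave density $e^{tx-g(x)}/\tilde\Phi(t)$. Its mode is $\psi(t)$; its mean, variance and third centered moment are denoted by $\tilde m$, $\tilde s^2$ and $\tilde\mu_3$.

A log-concave density $f$ on $\R$ with mean $0$ and variance $1$ satisfies $f\le1$ and $f(0)\ge1/8$ \cite[Lemma 5.5]{LV}. Since $f$ has mass one, $f(\pm16)\le1/16$, and log-concavity then gives $f(y)\le2^{1-|y|/16}$. Thus each standardized moment of $\tilde\pi_t$ is bounded in $t$. Put $D:=\log\tilde\Phi-G$. The maximum of the density of $\tilde\pi_t$ is $e^{-D}$, so
\begin{equation}\label{lc}
\tilde s\le e^{D}\le8\tilde s,\qquad |D'|=|\tilde m-\psi|\le64\,\tilde s .
\end{equation}
We also use the conjugate functions
\[
G_t(u):=G(t[u])-G(t)-u\psi/\sigma,\qquad V_t(y):=g(\psi+\sigma y)-g(\psi)-t\sigma y .
\]
Note that $G_t''(u)=\psi'(t[u])/\psi'(t)$, that $G_t^{(j)}(0)=\lambda_j$, and that $G_t^{(n)}=f_t$.

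\begin{lemma}\label{Lred}
\textup{(i)} Let $P$ be a finite measure and $k\ge0$. For $t\ge1$ and $x_0\ge a+2$,
\[
\int_{(-\infty,a)}|x-x_0|^ke^{tx}P(dx)\le C(x_0-a)^ke^{ta}\le C'\int_a^{a+1}|x-x_0|^ke^{tx-g(x)}dx .
\]
\textup{(ii)} We have $m\to\infty$, $\Phi\sim\tilde\Phi$ and $s\sim\tilde s$. The standardized moments of $\pi_t$ and $\tilde\pi_t$ differ by $o(1)$.
\end{lemma}

\begin{proof}
For $x<a$ we have $|x-x_0|\le(x_0-a)(1+a-x)$, and $(1+a-x)^ke^{t(x-a)}$ is bounded. On $[a,a+1]$ we have $|x-x_0|\ge(x_0-a)/2$. This proves (i).

The convex functions $\log\Phi$ and $\log\tilde\Phi$ grow faster than linearly, so $m,\tilde m\to\infty$. Let $y=(x-\tilde m)/\tilde s$ and fix $b>a+1$. Comparison with $[b+1,b+2]$ shows that $\tilde\pi_t((-\infty,b])=O(e^{-t})$. By the Cauchy--Schwarz inequality, $\int_{x\le b}|y|^kd\tilde\pi_t\to0$. By (i) and the boundedness of $q$, the same holds for the measure $e^{tx}P_X(dx)/\tilde\Phi(t)$. On $(b,\infty)$ the two measures differ by the factor $e^q$, which is uniformly close to $1$ when $b$ is large. Hence their integrals of $y^k$ differ by $o(1)$ for each $k\ge0$, and (ii) follows.
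\end{proof}

\begin{lemma}\label{L2}
$(A_2)$ and $(C_2)$ are equivalent. When they hold, the law of $(x-\psi)/\sigma$ under $\tilde\pi_t$ converges to the standard normal law with all its moments, and $\kappa_j=o(\sigma^j)$ for $j\ge3$.
\end{lemma}

\begin{proof}
Under $(C_2)$ we argue as in \cite{BKR}. We have $G_t''\to1$, hence $V_t(y)\to y^2/2$, locally uniformly. By convexity $V_t(y)\ge|y|-C$ for large $t$. Dominated convergence and Lemma \ref{Lred} give $(A_2)$ and the last assertions.

Conversely assume $(A_2)$, so that $\tilde s^2\sim\psi'$.

\textit{Step 1: a self-neglecting scale.} Put $r=e^D$ and $z=(1/r)'=-D'/r$. By (\ref{lc}), $z$ is bounded. Thus $1/r=O(t)$ and $\theta:=\int_{t_*}^tr\to\infty$. Also $D''=\tilde s^2-\psi'=o(r^2)$. Therefore
\[
\frac{dz}{d\theta}=z^2-\frac{D''}{r^2}=z^2+o(1).
\]
Fix $\eta>0$. For large $\theta$, $dz/d\theta\ge\eta^2/2$ whenever $|z|\ge\eta$. If $z\ge\eta$ at such a time, then $z$ is unbounded, which is impossible. Moreover $z$ leaves $(-\infty,-\eta]$ in finite time and cannot return. Hence $z\to0$. It follows that $tr(t)\to\infty$ and that $r(t+u/r(t))\sim r(t)$ locally uniformly in $u$.

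\textit{Step 2: passage to the limit.} With $r=r(t)$, put
\[
W_t(u)=G(t+u/r)-G(t)-u\psi/r,\qquad U_t=W_t^*,\qquad L_t(u)=\log\int e^{uy-U_t(y)}dy .
\]
Then $U_t(y)=g(\psi+ry)-g(\psi)-try$. Locally uniformly in $u$,
\[
L_t(u)-W_t(u)=D(t+u/r)-D(t)\to0,\qquad W_t''(u)\sim L_t''(u)=\frac{\tilde s^2(t+u/r)}{r^2}.
\]
By (\ref{lc}) and Step 1, the last quantity lies between $1/64-o(1)$ and $1+o(1)$. So every sequence of values of $t$ tending to infinity has a subsequence along which $W_t\to W$ in $C^1$ on compact sets, where $W'$ has difference quotients in $[1/64,1]$.

Then $U_t\to U:=W^*$ locally uniformly. By convexity, for each $K$ we ultimately have $U_t(y)\ge K|y|-C_K$ on $\R$. Hence $L_t$ converges locally uniformly, with all its derivatives, and
\[
W(u)=\log\int e^{uy-U(y)}dy .
\]
In particular $W$ and $U$ are smooth, $1\le U''\le64$, and $W_t''\to W''$ locally uniformly.

\textit{Step 3: $W''$ is constant.} Let $Y$ have density $e^{uy-U(y)-W(u)}$, and put $\xi=U'(Y)-u$. Integration by parts gives
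\[
\E\xi=0,\qquad \E\xi^2=\E U''(Y)\in[1,64],\qquad \E\xi^4=3\E[\xi^2U''(Y)]\le C .
\]
The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} bounds the variance of a density $e^{-V}$ with $V''>0$ by the mean of $1/V''$. Thus
\begin{equation}\label{sub}
W''(u)=\operatorname{Var}Y\le\E[1/U''(Y)]=\E W''(u+\xi).
\end{equation}
We use the test function $\chi(u)=\log(1+u^2)$, as in Lamperti's recurrence criterion \cite{La}. For $|u|\ge1$, treating $|x|\le|u|/2$ and $|x|>|u|/2$ separately, we find
\[
\big|\chi(u+x)-\chi(u)-\chi'(u)x-\tfrac12\chi''(u)x^2\big|\le C(|x|^3+x^4)|u|^{-3}.
\]
As $\chi''(u)\sim-2u^{-2}$ for $|u|\to\infty$, there is $u_0$ such that $\E\chi(u+\xi)<\chi(u)$ for $|u|>u_0$. For $\eta>0$ the function $W''-\eta\chi$ attains its maximum, and by (\ref{sub}) it can only do so in $[-u_0,u_0]$. Letting $\eta\to0$ shows that $W''$ attains its supremum. Apply (\ref{sub}) at a point where it does. Since $\xi$ has full support, $W''$ is constant.

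Consequently $\psi'(t+u/r)/\psi'(t)=W_t''(u)/W_t''(0)\to1$ locally uniformly as $t\to\infty$. Since $r/\sigma$ is bounded above and away from $0$, this is $(C_2)$.
\end{proof}

\begin{lemma}\label{Ldesc}
Let $n\ge2$ and let $g$ be of class $C^n$. Then $(A_n)$ implies $(A_j)$ for $1\le j\le n$, and $\lambda_j\to0$ for $3\le j\le n$.
\end{lemma}

\begin{proof}
We show $(A_{n-1})$. The function $\psi^{(n-2)}$ is ultimately strictly monotone, hence ultimately nonzero. If it is unbounded, as it is for $n=2$, l'Hospital's rule applies.

Otherwise $n\ge3$, and $\psi^{(n-1)}$ and $\kappa_n$ are integrable at infinity. So $\psi^{(n-2)}$ and $\kappa_{n-1}$ have finite limits $l$ and $l'$. By (\ref{lc}) and Lemma \ref{Lred},
\[
\log s=\log\Phi-G+O(1)=(l'-l+o(1))\frac{t^{n-1}}{(n-1)!}.
\]
Since $s^2=\kappa_2=O(t^{n-3})$, we have $l'\le l$. Since $m\to\infty$, the function $s^2$ is not integrable, so $l'\ge l$. If $l=l'\ne0$ we are done, and if $l=l'=0$ l'Hospital's rule applies again.

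Induction gives the first assertion, and Lemma \ref{L2} then gives the second.
\end{proof}

In the next two lemmas the hypotheses of Theorem \ref{T3} are in force. We write $\varepsilon=\varepsilon_n(t)$ and $\gamma=1/(2n)$. Then $\varepsilon\le w^{2\gamma}$ and, for every fixed $K>0$,
\begin{equation}\label{R}
e^{KR}=w^{-o(1)},\qquad e^{-R^2/K}=o(w).
\end{equation}
Let $\rho$ be $G_t$ minus its Taylor polynomial of degree $n-1$ at $0$. Thus $G_t''=S_t+\rho''$ and $\rho^{(n)}=f_t$.

\begin{lemma}\label{Lwin}
We have $t[-2R]\to\infty$. For large $t$, uniformly in $|u|\le2R$, both $S_t(u)$ and $G_t''(u)$ are $1+O(w^\gamma)$, and
\begin{equation}\label{rho}
w(t[u])\le we^{2|u|},\qquad |\rho^{(i)}(u)|\le2^{n/2}we^{2|u|}\quad(0\le i\le n).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $S_t(u)=1+O(\varepsilon R^n)=1+O(w^\gamma)$. Let $J$ be the largest subinterval of $[-2R,2R]$ containing $0$ on which $t[u]\ge t_*$ and $G_t''\le2$. On $J$,
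\[
|\tau(t[u])-\tau(t)|=\Big|\int_0^u\sqrt{G_t''}\Big|\le2|u|,\qquad f_t(u)=\lambda_n(t[u])\,G_t''(u)^{n/2}.
\]
With (\ref{w}) this gives (\ref{rho}) on $J$, first for $i=n$ and then, by integration, for $i<n$. By (\ref{R}), $G_t''=1+O(w^\gamma)$ on $J$. Taking $t'=t_*$ in (\ref{w}) gives $\tau(t)\ge R^{3/2}-C$. Hence $\tau(t[u])\ge R^{3/2}-4R-C\to\infty$ on $J$. For large $t$ both inequalities defining $J$ are therefore strict at its endpoints, so $J=[-2R,2R]$.
\end{proof}

\begin{lemma}\label{Lmod}
For large $t$ there is a smooth function $A$ on $\R$, depending on $t$, with $A(0)=A'(0)=0$, $\frac12\le A''\le2$, and $A''=S_t$ on $[-2R,2R]$, which has the following property. For each $k\ge n$, the law with density proportional to $e^{-A^*}$ has $k$th cumulant $\mathbf 1_{\{k=n\}}\Delta_n+o(w)$.
\end{lemma}

\begin{proof}
If $\varepsilon=0$, take $A(u)=u^2/2$. Otherwise let $c_j=\lambda_j\varepsilon^{2-j}\in[-1,1]$ for $3\le j<n$. Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $1$ near $0$ and supported in $[-\frac13,\frac13]$. Define $\alpha$ by $\alpha(0)=\alpha'(0)=0$ and
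\[
\alpha''(z)=1+\vartheta(z)\sum_{j=3}^{n-1}c_j\frac{z^{j-2}}{(j-2)!},
\]
and let $\beta=\alpha^*$. Both $\alpha''$ and $\beta''$ take values in $[\frac12,2]$, and each of their derivatives is bounded uniformly in the $c_j$. Put $A(u)=\varepsilon^{-2}\alpha(\varepsilon u)$, so that $A^*(y)=\varepsilon^{-2}\beta(\varepsilon y)$. Since $\varepsilon R\to0$, we have $A''=S_t$ on $[-2R,2R]$.

The substitution $y=A'(u)+v$ and Taylor's formula give
\[
\int e^{uy-A^*(y)}dy=e^{A(u)}I(\varepsilon u,\varepsilon),
\]
where
\[
I(z,\delta)=\int\exp\Big(-v^2\int_0^1(1-\theta)\,\beta''\big(\alpha'(z)+\theta\delta v\big)\,d\theta\Big)dv .
\]
Every partial derivative of the integrand in $(z,\delta)$ is bounded by a fixed polynomial in $|v|$ times $e^{-v^2/4}$. Also $I\ge\sqrt\pi$. Hence every partial derivative of $\log I$ is uniformly bounded. Moreover $I(z,0)=\sqrt{2\pi\alpha''(z)}$, and $A^{(k)}(0)=0$ for $k\ge n$. The $k$th cumulant is therefore
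\[
\varepsilon^k\,\partial_z^k\log I(0,\varepsilon)=\tfrac12\varepsilon^k(\log\alpha'')^{(k)}(0)+O(\varepsilon^{k+1})=\mathbf 1_{\{k=n\}}\Delta_n+O(\varepsilon^{n+1}),
\]
and $\varepsilon^{n+1}=o(w)$.
\end{proof}

The proof of the converse follows a pattern familiar from the Drasin--Shea theorem \cite[Chapter 5]{BGT}: a limiting convolution equation is combined with a choice of peak points. The next two lemmas provide these ingredients.

\begin{lemma}\label{Lenv}
Assume $(C_2)$. Let $Z$ be positive and continuous on $[t_*,\infty)$, with $Z\to0$. Its envelope
\[
w(t):=\max_{t'\ge t_*}Z(t')e^{-|\tau(t')-\tau(t)|}
\]
satisfies $Z\le w$ and (\ref{w}). Moreover:
\begin{enumerate}
\item[(i)] if $Z$ is flat, then $w=O(Z)$ and $\log Z=o(\tau)$;
\item[(ii)] if $Ze^\tau$ is unbounded and $Z(t[u])-Z(t)=o(w(t))$ locally uniformly in $u$, then $w\sim Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows from the triangle inequality and $\tau\to\infty$. If $Z$ is flat, then by (\ref{loc}) $\log Z(t')-\log Z(t)\to0$ uniformly for $|\tau(t')-\tau(t)|\le1$. Adding such increments gives $\log Z=o(\tau)$ and $|\log Z(t')-\log Z(t)|\le C+|\tau(t')-\tau(t)|$ for all $t,t'$. This proves (i).

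For (ii), let $\bar t$ attain the maximum defining $w(t)$. We have
\[
w(t)e^{\tau(t)}\ge\max_{t'\le t}Z(t')e^{\tau(t')}\to\infty .
\]
The left side equals $Z(\bar t)e^{\tau(\bar t)}$ when $\bar t\le t$, so $\bar t\to\infty$. By (\ref{w}), $w(\bar t)=Z(\bar t)$. The hypothesis thus gives $Z(t')\sim Z(\bar t)$ uniformly for $|\tau(t')-\tau(\bar t)|\le1$.

If $|\tau(t)-\tau(\bar t)|>1$, take $t'$ between $t$ and $\bar t$ with $|\tau(t')-\tau(\bar t)|=1$. Maximality gives $Z(t')\le Z(\bar t)/e$, which is impossible for large $t$. Hence $|\tau(t)-\tau(\bar t)|\le1$, and $Z(t)\le w(t)\le Z(\bar t)\sim Z(t)$.
\end{proof}

The case $l=0$ of the next lemma is a classical fact of Choquet--Deny type. A convolution equation of this kind is used in \cite{LMP} to characterize the normal law by the medians of its exponential family.

\begin{lemma}\label{LCD}
Let $F$ be continuous, with $0\le F(u)\le Ce^{2|u|}$ and $F=F*\varphi+l$ for a constant $l$. If $l=0$ or $F$ is monotone, then $F$ is constant and $l=0$.
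\end{lemma}

\begin{proof}
A monotone $F\ge0$ has a finite limit at one end of $\R$. By dominated convergence $F*\varphi$ has the same limit there, so $l=0$. When $l=0$, the values of $F$ along a standard Gaussian random walk form a nonnegative martingale, which converges almost surely. The walk visits every open interval infinitely often, so $F$ is constant.
\end{proof}

The last lemma excludes densities which are extremely close to a Gaussian one.

\begin{lemma}\label{Llow}
If $g$ is of class $C^3$, $q=0$ and $(A_3)$ holds, then $|\lambda_3|e^\tau$ is unbounded.
\end{lemma}

\begin{proof}
By Lemmas \ref{Ldesc} and \ref{L2}, $(C_2)$ holds. Choose $a$ so that $g'''=-(\psi''/\psi'^3)\circ h$ has no zero on $[a,\infty)$. Suppose that $|\lambda_3|\le Ce^{-\tau}$. Then $(\log\psi')'=\lambda_3\tau'$ is integrable, so $\sigma$ has a finite positive limit and $\psi=O(t)$.

\textit{Step 1: a positive kernel.} Let $Y$ have law $\tilde\pi_t$. The polynomial
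\[
Q(x)=(x-\tilde m)^2-\tilde\mu_3\tilde s^{-2}(x-\tilde m)-\tilde s^2
\]
is orthogonal to affine functions under $\tilde\pi_t$. Put
\[
N(v)=\E[(Y-v)_+Q(Y)]=\E[(v-Y)_+Q(Y)].
\]
These two expressions show that $N\ge0$ outside the open interval between the roots of $Q$. Between the roots $N$ is concave, because $N''$ is $Q$ times the density of $Y$. So $N\ge0$ on $\R$.

Integration by parts gives $\E[(h(Y)-t)Q(Y)]=\E Q'(Y)=-\tilde\mu_3/\tilde s^2$. Also $h(x)$ differs from $\int_a^\infty(x-v)_+g'''(v)dv$ by an affine function. Since $g'''$ has constant sign, Fubini's theorem yields
\begin{equation}\label{ker}
|\tilde\mu_3|=\tilde s^2\int_a^\infty|g'''(v)|N(v)\,dv .
\end{equation}

\textit{Step 2: $\kappa_3\sim\tilde\mu_3$.} For large $t$, $Q\ge1$ on $(-\infty,a+4]$. Hence $N(v)\ge\tilde\pi_t([a+1,a+2])$ for $v\in[a+3,a+4]$, and $|\tilde\mu_3|\ge ce^{t(a+1)}/\tilde\Phi$. The measures $e^{tx}P_X(dx)/\tilde\Phi$ and $\tilde\pi_t$ agree on $[a,\infty)$. Their moments of orders $0$ to $3$ about $\psi$ are bounded, and by Lemma \ref{Lred}(i) they differ by $O(t^3e^{ta}/\tilde\Phi)$. As their masses tend to $1$, we obtain $\kappa_3-\tilde\mu_3=O(t^3e^{ta}/\tilde\Phi)=o(\tilde\mu_3)$.

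\textit{Step 3: conclusion.} By Lemma \ref{L2}, locally uniformly in $y$,
\[
\sigma^{-3}N(\psi+\sigma y)\to\int_{-\infty}^y(y-x)(x^2-1)\varphi(x)\,dx=\varphi(y).
\]
Write $|\lambda_3|=F\circ\tau$. With $v=\psi(t')$ we have $|g'''(v)|dv=|\lambda_3(t')|\sigma(t')^{-2}d\tau(t')$. So $(A_3)$, Step 2, (\ref{ker}) and (\ref{loc}) give, for each fixed $K$,
\[
F(x)\ge(1-o(1))\int_0^KF(x-u)\varphi(u)\,du,\qquad x\to\infty .
\]
Since $\int_0^\infty e^u\varphi(u)du\ge\frac12+\frac1{\sqrt{2\pi}}+\frac14>1$, we can fix $\theta<1$ and $K$ with $\int_0^Ke^{\theta u}\varphi(u)du>1$. Then $F_1(x)=e^{\theta x}F(x)$ satisfies $F_1(x)>\min_{[x-K,x]}F_1$ for all large $x$. But $F_1$ is positive, continuous and tends to $0$, so $F_1(x)=\min_{[0,x]}F_1$ for arbitrarily large $x$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $A$ from Lemma \ref{Lmod} and let $B=A^*$. On $[-2R,2R]$ we have $G_t=A+\rho$.

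\textit{Step 1: the densities.} For $|y|\le R$ define $u_1,u_2$ by $G_t'(u_1)=y=A'(u_2)$. By Lemma \ref{Lwin}, both are $y+O(Rw^\gamma)$, and both $V_t(y)$ and $B(y)$ are $y^2/2+o(1)$, uniformly. Since $\psi+\sigma y=\psi(t[u_1])$, the bounds claimed for $f_t$ and $q$ follow from (\ref{rho}). We also see that $\psi-\sigma R\to\infty$.

By the definition of conjugates,
\[
V_t(y)=u_1y-A(u_1)-\rho(u_1)\le B(y)-\rho(u_1),\qquad V_t(y)\ge u_2y-G_t(u_2)=B(y)-\rho(u_2).
\]
By (\ref{rho}) with $i=1$ and (\ref{R}), it follows that $B(y)-V_t(y)=\rho(y)+o(w)$ uniformly. Since $w^2e^{4R}=o(w)$, we get uniformly on $[-R,R]$
\begin{equation}\label{dens}
e^{-V_t(y)+q(\psi+\sigma y)}=e^{-B(y)}+e^{-y^2/2}\big\{\Xi(y)+o(w)e^{2|y|}\big\},
\end{equation}
where $\Xi(y):=\rho(y)+q(\psi+\sigma y)=O(we^{2|y|})$.

\textit{Step 2: the moments.} For $0\le i\le k$ put
\[
a_i=\frac{e^{-G(t)}}{\sqrt{2\pi}\,\sigma}\int\Big(\frac{x-\psi}{\sigma}\Big)^ie^{tx}P_X(dx),\qquad b_i=\frac1{\sqrt{2\pi}}\int y^ie^{-B(y)}dy ,
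\]
and substitute $x=\psi+\sigma y$ in $a_i$. By convexity, $V_t(y)$ and $B(y)$ are at least $R|y|/4$ for $|y|\ge R$. By (\ref{R}), this region contributes $o(w)$ to $b_i$ and to the part of $a_i$ with $x\ge a$. The interval $[a,a+1]$ lies in this region, so Lemma \ref{Lred}(i) shows that $x<a$ contributes $o(w)$ as well. Hence $b_i\to M_i$ and, by (\ref{dens}),
\[
a_i-b_i=\int_{-R}^Ry^i\,\Xi(y)\varphi(y)\,dy+o(w)=O(w).
\]

\textit{Step 3: the cumulants.} The $k$th cumulant of a normalized measure is a smooth function $\mathcal K$ of its unnormalized moments of orders $0,\dots,k$. Here $\mathcal K(a_0,\dots,a_k)=\kappa_k/\sigma^k$. The derivative of $\mathcal K$ at the standard normal law, in the direction of a compactly supported signed measure $\nu$, is
\[
\frac{d^k}{du^k}\Big|_{u=0}\int e^{uy-u^2/2}\,\nu(dy)=\int H_k\,d\nu .
\]
Therefore
\[
\kappa_k/\sigma^k=\mathcal K(b_0,\dots,b_k)+\int_{-R}^R\Xi H_k\varphi+o(w).
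\]
The first term is given by Lemma \ref{Lmod}. Integrating by parts $n$ times turns $\int_{-R}^R\rho H_k\varphi$ into $\int_{-R}^Rf_tH_{k-n}\varphi$. The boundary terms are $O(wR^ke^{2R-R^2/2})=o(w)$. This proves (\ref{exp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Choose $a$ so that $\lambda_n$ has no zero on $[t_*,\infty)$. The function $Z=|\lambda_n|+\varepsilon_n^n\sim|\lambda_n|$ is flat and tends to $0$. By Lemma \ref{Lenv}(i), its envelope $w$ is $O(|\lambda_n|)$, and Theorem \ref{T3} applies. In (\ref{exp}), the term in $q$ and the term $\Delta_n$ are $o(\lambda_n)$. Also $f_t(u)/\lambda_n\to1$, and this ratio is at most $Ce^{2|u|}$ on $[-R,R]$. By dominated convergence,
\[
\frac{\kappa_k}{\lambda_n\sigma^k}\to\int H_{k-n}\varphi=\mathbf 1_{\{k=n\}},\qquad k\ge n .
\]
Lemma \ref{Ldesc} gives the orders below $n$.

Now let $n=3$. The moment $\mu_j$ is the sum, over all partitions of $\{1,\dots,j\}$ without singletons, of the products of the cumulants indexed by the sizes of the blocks. For even $j$, the $M_j$ pairings contribute $M_js^j$, and every other partition contributes $o(\sigma^j)$. For odd $j$, there are $\binom j3M_{j-3}$ partitions into one triple and pairs, and each contributes $\mu_3s^{j-3}\sim\lambda_3\sigma^j$. Every other partition has two triples or a block of size at least four, and contributes $o(\lambda_3\sigma^j)$.
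\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The case $n=2$ is Lemma \ref{L2}. For $n\ge3$, sufficiency is part of Theorem \ref{T1}. Assume then $(A_n)$, with $n\ge3$ and $q=0$. We treat $n=3$ first and then $n\geq4$, by the same argument. In each case either (\ref{N}) holds or $\psi^{(n-1)}$ is ultimately monotone.

Choose $a$ so that $\lambda_n$ has a constant sign $\varsigma=\pm1$ on $[t_*,\infty)$. By Lemmas \ref{Ldesc} and \ref{L2}, $(C_2)$ holds and $Z=|\lambda_n|+\varepsilon_n^n\to0$. Let $w$ be the envelope of $Z$. Theorem \ref{T3} and $(A_n)$ give
\begin{equation}\label{mer}
f_t(0)=\int_{-R}^Rf_t\varphi+\Delta_n(t)+o(w(t)).
\end{equation}

\textit{Step 1: a convolution equation.} Let $t'=t[v]$, with $v$ in a compact set. For $3\le j<n$, (\ref{rho}) gives $G_t^{(j)}(v)=\lambda_j(t)+O(w^{(j-1)/n})$. Hence
\[
\lambda_j(t')=G_t^{(j)}(v)\,G_t''(v)^{-j/2}=\lambda_j(t)+o(w^{(j-2)/n}).
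\]
Both $\varepsilon_n^n$ and $\Delta_n$ are continuous functions of these $\lambda_j$, homogeneous of degree $n$ for the weights $j-2$. Therefore
\begin{equation}\label{slow}
\varepsilon_n^n(t')-\varepsilon_n^n(t)=o(w),\qquad\Delta_n(t')-\Delta_n(t)=o(w).
\end{equation}

Put $F_t=\varsigma f_t/w(t)$, so that $0\le F_t(u)\le Ce^{2|u|}$ on $[-R,R]$. We have $w(t')=O(w(t))$ and $f_{t'}(u)=\omega^nf_t(v+\omega u)$, where $\omega=\sigma(t)/\sigma(t')\to1$. Apply (\ref{mer}) at $t'$ and divide by $\varsigma w(t)$. The range $|u|>K$ contributes $O(\int_{|u|>K}e^{2|u|}\varphi)$. Changing variables on $|u|\le K$, and letting first $t$ and then $K$ tend to infinity, we obtain
\[
F_t(v)=\int_{-R}^RF_t(u)\varphi(u-v)\,du+\varsigma\frac{\Delta_n(t)}{w(t)}+o(1)
\]
locally uniformly in $v$.

The integrals are locally bounded and equicontinuous in $v$, and $\Delta_n/w$ is bounded. So every sequence of values of $t$ tending to infinity has a subsequence along which $\varsigma\Delta_n/w\to l$ and $F_t\to F$ locally uniformly, with $F=F*\varphi+l$. If (\ref{N}) holds, then $l=0$; otherwise $F$ is monotone. By Lemma \ref{LCD}, $F$ is constant and $l=0$. Thus
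\begin{equation}\label{osc}
f_t(u)-f_t(0)=o(w)\quad\text{locally uniformly},\qquad\Delta_n=o(w).
\end{equation}

\textit{Step 2: $w\sim Z$.} By (\ref{slow}), (\ref{osc}) and $(C_2)$, we have $Z(t[u])-Z(t)=o(w)$ locally uniformly. If $n=3$, then $Ze^\tau$ is unbounded by Lemma \ref{Llow}. If $n\ge4$, then $(A_3)$ holds, so $\lambda_3$ is flat by the case $n=3$, and $Z\ge|\lambda_3|^n=e^{o(\tau)}$ by Lemma \ref{Lenv}(i). In both cases Lemma \ref{Lenv}(ii) gives $w\sim Z$.

If (\ref{N}) holds, then $w\sim|f_t(0)|$, and (\ref{osc}) says that $\psi^{(n-1)}$ is flat. This is $(C_n)$. It remains to prove (\ref{N}) when $n\ge4$ and $\psi^{(n-1)}$ is ultimately monotone.

\textit{Step 3: proof of (\ref{N}).} Suppose that $|\lambda_n(t_i)|\le C\delta_i^n$ along a sequence $t_i\to\infty$, where $\delta_i=\varepsilon_n(t_i)>0$. Put
\[
\ell_i=\frac1{\delta_i\sigma(t_i)},\qquad\Gamma_i(z)=\frac{\psi'(t_i+z\ell_i)}{\psi'(t_i)} .
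\]
Then, for $1\le k\le n-2$,
\begin{equation}\label{Gam}
\lambda_{k+2}(t_i+z\ell_i)=\delta_i^k\,\Gamma_i^{(k)}(z)\,\Gamma_i(z)^{-1-k/2}.
\end{equation}
In particular $\Gamma_i(0)=1$, $\max_{1\le k\le n-3}|\Gamma_i^{(k)}(0)|=1$ and $|\Gamma_i^{(n-2)}(0)|\le C\delta_i^2$.

If $|\psi^{(n-1)}|$ is ultimately nonincreasing, let $J=[0,1]$. Otherwise it is ultimately nondecreasing. Then $\psi^{(n-1)}\ge c>0$ for large $t$, because $\psi'>0$. So $\psi''$ ultimately increases to infinity, and $\ell_i\le\psi'(t_i)/\psi''(t_i)\le2t_i$ for large $i$. In this case let $J=[-\frac14,0]$. In both cases, for $z\in J$ and large $i$,
\[
t_i+z\ell_i\ge t_i/2,\qquad|\Gamma_i^{(n-2)}(z)|\le C\delta_i^2 .
\]
Along a subsequence, $\Gamma_i$ therefore converges in $C^{n-2}(J)$ to a nonconstant polynomial $\Gamma$ of degree at most $n-3$, with $\Gamma(0)=1$.

Fix $z\in J$ with $\Gamma(z)>0$, and let $t_i'=t_i+z\ell_i$. By (\ref{Gam}), $Z(t_i')=O(\delta_i^n)$. Also $S_{t_i'}(x\sqrt{\Gamma_i(z)}/\delta_i)\to\Gamma(z+x)/\Gamma(z)$ as polynomials in $x$, whence
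\[
\delta_i^{-n}\Delta_n(t_i')\to\tfrac12\,\Gamma(z)^{-n/2}(\log\Gamma)^{(n)}(z).
\]
But $\Delta_n=o(Z)$ by (\ref{osc}) and Step 2. So $(\log\Gamma)^{(n)}$ vanishes on an interval. By analytic continuation, $\Gamma$ is the exponential of a polynomial and has no complex zero. This is impossible for a nonconstant polynomial, and (\ref{N}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The second family of relations is (\ref{N}) for all $n$. The first gives $\lambda_j\to0$ for $j\ge3$, hence $(C_2)$. It also gives
\[
(\log|\psi^{(j-1)}|)'=\tau'\lambda_{j+1}/\lambda_j=o(\tau'),
\]
so each $\psi^{(j-1)}$ is flat by (\ref{loc}). Thus every $(C_n)$ holds, and Theorem \ref{T1} applies.

Conversely, assume every $(A_n)$. Each derivative of $\psi$ is then ultimately nonzero, so each is ultimately monotone. Theorem \ref{T2} gives every $(C_n)$, and in particular (\ref{N}). For $j\ge2$, the flatness of $\psi^{(j)}$ and of $\psi^{(j-1)}$ gives
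\[
\psi^{(j)}(t)/\sigma(t)\sim\psi^{(j-1)}(t[1])-\psi^{(j-1)}(t)=o(\psi^{(j-1)}(t)),
\]
that is, $\lambda_{j+1}=o(\lambda_j)$.
\end{proof}

\end{document}
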